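# Characterizing Recursively Enumerable Theories of Expectation with One Axiom Schema and a Three-Valued Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pucella characterized and axiomatized expectation for four representations of uncertainty. We determine which representations have a finite characterization when axioms may use polynomials in gambles and scalars and may mention an auxiliary random variable. For every recursively enumerable theory in their logic, we construct one schema, with a three-valued auxiliary variable, such that an expectation function on a finite space satisfies the theory iff it has an extension satisfying the schema. The schema does not depend on the space, and the extension of a lower expectation can be chosen to be a lower expectation. A class is definable in this way by a negation-free schema iff it is effectively closed and closed under images, and by a single inequality schema iff it is also convex. Belief functions are definable by a single inequality schema, although no finite set of schemas defines them without an auxiliary variable. Finally, adding one schema to the logic of lower expectation can axiomatize the valid formulas of a class of lower expectations iff those formulas are recursively enumerable.

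## 1. Introduction

A standard way to understand a representation of uncertainty is to list the properties that single out its expectation functions. Among monotone, positively affinely homogeneous functions, additivity singles out probability, and superadditivity singles out lower expectation with respect to a set of probability measures [Huber 1981; Walley 1991]. Halpern and Pucella [2007] (HP from now on) treated belief functions and possibility measures in the same way. They turned all four characterizations into sound and complete axiomatizations, and showed that satisfiability is NP-complete in each case.

Such results have been obtained one representation at a time (see also de Cooman et al. [2008]), and the lists are not always finite. For belief functions, HP use an inclusion-exclusion inequality for each number of gambles, much as Fagin et al. [1990] do for events. This raises a general question: which representations have a finite characterization?

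We answer this question for axioms that are quantified over gambles and scalars, may multiply gambles, and may mention an auxiliary random variable. We show that every recursively enumerable (r.e.) theory can be replaced by one such axiom schema. The auxiliary variable needs only three values, so it can be thought of as one draw from a three-color urn about which the agent has imprecise beliefs. The same schema works on all finite sample spaces. It is negation-free if the theory is, and it is a single inequality, linear in the expectations, if the theory consists of inequalities.

This gives exact descriptions of the classes definable by negation-free schemas and by inequality schemas. It also gives a general completeness theorem for classes of lower expectations: with two auxiliary propositions, the only obstacle to a finite axiomatization is that the valid formulas may fail to be r.e. The auxiliary variable cannot be dropped. We show that without it, belief functions have no finite characterization.

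The closest precedent is the theorem of Kleene [1952] and Craig and Vaught [1958] that a recursively axiomatizable first-order theory in a finite language, with only infinite models, is finitely axiomatizable using additional predicates. Higman [1961] proved a theorem in the same spirit for groups. In our setting the sample spaces are finite, and on finite structures additional first-order predicates define only classes in NP [Fagin 1974]. Our auxiliary object is also tightly constrained: for lower expectations, it is a set of probability measures with a prescribed marginal. Technically, the closest work is that of Solovay et al. [2012], who encode arithmetic in the shape of a planar unit ball to prove undecidability results for normed spaces. We borrow that idea, as well as Richardson's [1968] use of the sine function to pass from Diophantine equations to real inequalities. We know of no earlier general finite characterization theorem for expectation.

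Sections 2 and 3 give the definitions. Section 4 contains the characterization theorems, Section 5 the completeness theorem, and Section 6 a consequence for decidability. The longer proofs are in the appendix.

## 2. Expectation Functions

Sample spaces are finite and nonempty, and $[n]=\{1,\dots,n\}$. A *gamble* on $W$ is a function $X:W\to\mathbb R$. An *expectation function* on $W$ is a map $E$ from gambles to reals that is monotone and satisfies $E(aX+b)=aE(X)+b$ for $a\ge0$ and $b\in\mathbb R$. It follows that

$$|E(X)-E(Y)|\le \max_{w\in W}|X(w)-Y(w)|. \tag{1}$$

We call $E$ a *lower expectation* if also $E(X+Y)\ge E(X)+E(Y)$. Equivalently, $E(X)=\inf_{\mu\in\mathcal P}E_\mu(X)$ for a nonempty set $\mathcal P$ of probability measures [Huber 1981].

Let $\nu$ be a monotone set function with $\nu(\varnothing)=0$ and $\nu(W)=1$. If $X$ has values $x_1<\dots<x_k$, its Choquet integral is

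$$E_\nu(X)=x_1+\sum_{i<k}(x_{i+1}-x_i)\,\nu(X>x_i). \tag{2}$$

This is an expectation function. It is a lower expectation if $\nu$ is supermodular, that is, if $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$ [Schmeidler 1986]. There is a unique function $m$ with $\nu(A)=\sum_{B\subseteq A}m(B)$, and $\nu$ is a *belief function* iff $m\ge0$. HP use (2) for both belief functions and possibility measures, so all four of their notions are expectation functions.

The *image* of $E$ under a map $h:W\to W'$ is the expectation function $X\mapsto E(X\circ h)$ on $W'$. An expectation function $E'$ on $W\times F$ *extends* $E$ if it agrees with $E$ on the gambles that depend only on the first coordinate. We call the second coordinate the *auxiliary variable*.

The average of two extensions of $E$ is an extension of $E$, as is the pointwise infimum of any nonempty family of extensions. Both operations preserve superadditivity.

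## 3. A Language for Axioms

### 3.1 Formulas

We recall HP's language $\mathcal L^E$. A *propositional gamble* $\gamma$ is a linear combination of propositional formulas, each read as an indicator function. An *inequality* has the form $\sum_i a_i e(\gamma_i)\ge b$. A *formula* is a Boolean combination of inequalities, and it is *positive* if the combination uses only conjunction and disjunction. We allow rational coefficients, since denominators can be cleared.

An expectation function $E$ on $W$ *satisfies* a formula if the formula is true, with $e$ read as $E$, under every interpretation of the primitive propositions as subsets of $W$. Thus formulas are treated as laws. For example, $E$ is probabilistic iff it satisfies all formulas $e(\gamma_1+\gamma_2)=e(\gamma_1)+e(\gamma_2)$. Rational instances suffice by (1).

### 3.2 Schemas

Fix a finite set $F$ of auxiliary values. A *term* is a polynomial with rational coefficients in gamble variables, scalar variables, and the indicators of the auxiliary values. A *linear schema* has the form

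$$a_1e(t_1)+\dots+a_ke(t_k)\ge b,$$

where the $t_i$ are terms and $a_i,b$ are rational. It is linear in the expectations, but need not be linear in the gambles. A *schema* is a Boolean combination of linear schemas, and positivity is defined as before.

An *instance* over $W$ assigns a gamble $W\to[0,1]$ to each gamble variable and a number in $[0,1]$ to each scalar variable. In particular, the gambles assigned do not depend on the auxiliary variable. An expectation function on $W\times F$ *satisfies* a schema if it makes all instances over $W$ true.

We use three conventions.

- A variable ranging over $[-1,1]$ abbreviates $2Z-1$, where $Z$ ranges over $[0,1]$.
- The coefficients $a_i,b$ may be polynomials in the scalar variables. This adds nothing, since $z\,e(t)=e(zt)$ and $z=e(z)$ for each scalar monomial $z$.
- A finite conjunction of linear schemas $\Phi_i\ge0$ counts as one linear schema, since it is equivalent to $\sum_i\theta_i\Phi_i\ge0$ with new scalar variables $\theta_i$.

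HP's axioms also quantify over gambles and scalars. They use the maximum and minimum of gambles where we use products. Like those operations, a product of propositional gambles abbreviates a propositional gamble:

$$\Big(\sum_i a_i\varphi_i\Big)\Big(\sum_j b_j\psi_j\Big)=\sum_{i,j}a_ib_j(\varphi_i\wedge\psi_j).$$

## 4. Characterizing Expectation

### 4.1 Characterizing Theories

**Theorem 4.1.** *Let $\Gamma$ be an r.e. set of formulas. From an algorithm enumerating $\Gamma$, one can compute a schema $\sigma$, with a three-valued auxiliary variable and two gamble variables, such that the following hold for every finite $W$ and every expectation function $E$ on $W$.*

*(a) If some extension of $E$ satisfies $\sigma$, then $E$ satisfies $\Gamma$.*

*(b) If $E$ satisfies $\Gamma$, then some extension of $E$ satisfies $\sigma$. If $E$ is a lower expectation, the extension can be chosen to be one.*

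*If $\Gamma$ consists of positive formulas, $\sigma$ can be taken positive. If $\Gamma$ consists of inequalities, $\sigma$ can be taken linear. The number of scalar variables, the degrees of the terms, and the number of occurrences of $e$ are bounded independently of $\Gamma$.*

*Proof.* See Appendix A.1. ∎

The idea is as follows. A lower expectation on three points corresponds to a convex subset of a triangle, and small dents in its boundary can store infinitely many polynomials $g$. We combine these with $E$ so that a scalar $u$ serves as the address of an expression built from values $E(Y+g(X))$ by averages and minima. A few equations force every address to return the value of its expression.

A single gamble $X$ can encode any finite list of events, so these expressions can state any formula of $\Gamma$. It remains to assert each equation only at the right addresses, without using an implication. We do this with a penalty term that vanishes on a prescribed r.e. set.

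### 4.2 Characterizing Classes

This subsection has two readings. In the first, "function" means expectation function throughout. In the second, it means lower expectation throughout, extensions included.

Let $\mathcal R$ be a class of functions on finite spaces, and let $\mathcal R_n$ consist of its members on $[n]$. A schema *defines* $\mathcal R$ if $\mathcal R$ is the class of functions having an extension that satisfies the schema. The class is *convex* if every $\mathcal R_n$ is convex.

A *box* on $[n]$ is a set of functions given by finitely many conditions $a_i<E(X_i)<b_i$, with $a_i,b_i,X_i$ rational. We call $\mathcal R$ *effectively closed* if there is an r.e. list of boxes such that, for every $n$, a function on $[n]$ is in $\mathcal R$ iff it lies in no listed box. Informally, an algorithm can detect nonmembership from finitely many approximate expectations.

**Theorem 4.2.** *Under either reading:*

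*(a) $\mathcal R$ is defined by a positive schema iff it is effectively closed and closed under images.*

*(b) $\mathcal R$ is defined by a linear schema iff it is effectively closed, closed under images, and convex.*

*In both cases, three auxiliary values and two gamble variables suffice.*

*Proof.* See Appendix A.1. ∎

Thus further auxiliary values and further gamble variables add no defining power to schemas of either kind.

### 4.3 Characterizing Belief Functions

HP's Theorem 2.9 and Proposition 2.8 say that an expectation function comes from a belief function iff it is additive on comonotonic gambles and satisfies their inclusion-exclusion inequalities. The rational instances of these conditions form an r.e. set of inequalities. By Theorem 4.1, one linear schema with a three-valued auxiliary variable therefore defines expectation for belief functions. The next result shows that an auxiliary variable is needed.

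**Theorem 4.3.** *For every $k$, there is a lower expectation that does not come from a belief function, but agrees on any $k$ gambles with one that does. Hence no finite set of schemas without an auxiliary variable defines expectation for belief functions, even if terms may also use maxima and minima.*

*Proof.* The argument is of the kind used by Scott and Suppes [1958]. Choose $n\ge3$ with $2^n-2>kn$. Let $W=[n]$ and $\eta=1/(2^n-3)$. Put $m(\varnothing)=0$, $m(W)=-\eta$, and $m(B)=\eta$ for every other $B$. Let $\nu(A)=\sum_{B\subseteq A}m(B)$. Then $\nu(W)=1$, and $\nu$ is not a belief function.

Each first or second difference of $\nu$ is a sum of values of $m$ on distinct sets, one of which has one or two elements. These differences are therefore nonnegative. So $\nu$ is monotone and supermodular, and $E_\nu$ is a lower expectation.

By (2), the expectations of $k$ given gambles depend on at most $kn$ values of $\nu$. Choose a nonempty proper subset $A$ whose value is not used, and add $(-1)^{n-|A|}\eta$ to $\nu(A)$. By Möbius inversion, this adds $(-1)^{n-|B|}\eta$ to $m(B)$ for each $B\supseteq A$ and leaves the other values of $m$ alone. All values of $m$ are now nonnegative. We have a belief function with the same $k$ expectations.

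If a schema with at most $k$ occurrences of $e$ and no auxiliary variable holds for all belief functions, then each of its instances holds for $E_\nu$ too. ∎

## 5. Axiomatizing Expectation

HP's system $\mathbf{AX}^{lp}$ has axioms for propositional reasoning, linear inequalities, monotonicity, superadditivity, and positive affine homogeneity. Its only rule is modus ponens. Their Theorem 5.2 states that it proves exactly the formulas true in all lower probability structures. Such a structure consists of a possibly infinite space, a set of probability measures, and an interpretation of the primitive propositions.

Let $\mathbf{AX}^{lp}+\Gamma$ be obtained by adding all substitution instances of the formulas in $\Gamma$. For a schema $\sigma$ with three auxiliary values, define $\mathbf{AX}^{lp}+\sigma$ as follows. Add two new primitive propositions $r_1,r_2$, and represent the three values by $\neg r_1\wedge\neg r_2$, $r_1$, and $\neg r_1\wedge r_2$. Add as axioms the instances of $\sigma$ with rational scalars and with $[0,1]$-valued propositional gambles in the original vocabulary.

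**Theorem 5.1.** *Let $\Gamma$ be r.e., and let $\sigma$ be the schema constructed for Theorem 4.1. A formula in the original vocabulary is provable in $\mathbf{AX}^{lp}+\sigma$ iff it is provable in $\mathbf{AX}^{lp}+\Gamma$.*

*Proof.* See Appendix A.2. ∎

Proofs here are finite. Since the logic is not compact, Theorem 5.1 does not follow from the statement of Theorem 4.1 alone.

Call a formula *valid* in a class if every member satisfies it.

**Corollary 5.2.** *Let $\mathcal R$ be a class of lower expectations on finite spaces. There is a schema $\sigma$ such that $\mathbf{AX}^{lp}+\sigma$ proves, in the original vocabulary, exactly the formulas valid in $\mathcal R$ iff those formulas form an r.e. set.*

*Proof.* The theorems of $\mathbf{AX}^{lp}+\sigma$ are r.e. Conversely, the valid formulas are closed under substitution and under derivation in $\mathbf{AX}^{lp}$, so we can take them as $\Gamma$ in Theorem 5.1. ∎

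## 6. The Decision Problem

The four logics of HP are decidable. One linear schema can destroy this property.

**Corollary 6.1.** *There is a linear schema $\sigma$, with a three-valued auxiliary variable, such that provability in $\mathbf{AX}^{lp}+\sigma$ is r.e.-complete, even for inequalities in one original primitive proposition.*

*Proof.* Put $s_n=2^{-n-2}$ for $n\ge0$, and let $f_n$ be

$$(1-s_n)\,e(p_1)+s_n\,e(\neg p_1)\ \ge\ s_n(1-s_n)+s_n^2/4.$$

If $e(p_1)=t^2$ and $e(\neg p_1)=(1-t)^2$, this says that $|t-s_n|\ge s_n/2$.

Consider the lower expectation on two worlds whose singletons have lower probabilities $s_k^2$ and $(1-s_k)^2$. The four interpretations of $p_1$ give $t\in\{0,s_k,1-s_k,1\}$. So this lower expectation satisfies $f_n$ iff $n\ne k$.

Let $S$ be r.e.-complete and let $\Gamma=\{f_n:n\in S\}$. Then $\mathbf{AX}^{lp}+\Gamma$ proves $f_k$ iff $k\in S$. Apply Theorem 5.1. ∎

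## 7. Conclusion

With products of gambles and a three-valued auxiliary variable, every r.e. theory of expectation has a finite characterization. For negation-free axioms, definability amounts to effective closedness and closure under images, and for inequalities it amounts to these properties together with convexity.

The schemas that we construct encode computations, so they do not replace the short and meaningful axioms that particular representations may have. We leave open whether two auxiliary values suffice, and whether maxima and minima can replace products when extensions must be lower expectations.

## Appendix A. Proofs

### A.1 Proofs for Section 4

We use three classical results.

- **Descartes' rule.** A nonzero real polynomial with at most $k$ nonzero coefficients has at most $k-1$ positive roots, counted with multiplicity.
- **Tarski's theorem** [Tarski 1951]. The first-order theory of the ordered field of reals is decidable.
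- **The Davis–Putnam–Robinson–Matiyasevich theorem** [Matiyasevich 1993]. Given an r.e. set of tuples of positive integers of a fixed length, one can compute an integer polynomial such that a tuple is in the set iff it extends to a zero of the polynomial in positive integers. The degree and the number of variables can be bounded in terms of the length alone.

Theorem 4.1 requires four lemmas. The first two put formulas in a normal form involving one gamble. The third constructs the extension, and the fourth constructs the penalty term.

Let $\mathcal G$ be the rational span of $1,x,x^2,x^4,x^8,\dots$. Each $g\in\mathcal G$ can be written uniquely as

$$g(x)=cx+g^\flat(x^2),\qquad g^\flat\in\mathcal G, \tag{3}$$

and repeating the operation $g\mapsto g^\flat$ eventually gives a constant.

**Lemma A.1.** *Let $N\ge1$. For $x\in[0,1]$, let $r(x)$ be the least $j\in[N]$ minimizing $|x-j/N|$. Given rationals $c_1,\dots,c_N$, one can compute $g^-,g^+\in\mathcal G$ such that $g^\pm(j/N)=c_j$ for all $j$, and*

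$$g^-(x)\le c_{r(x)}\le g^+(x)\qquad(0\le x\le1).$$

*Proof.* Consider the linear map sending $g$ to its values and first derivatives at the $N$ nodes $j/N$. By Descartes' rule, it is injective on the span of any $2N$ distinct monomials. It is therefore a bijection from that span to $\mathbb Q^{2N}$. So there is $g_0\in\mathcal G$ with $g_0(j/N)=c_j$ and $g_0'(j/N)=0$ for all $j$.

There is also $g_1\in\mathcal G$, equal to $1$ plus a combination of $2N$ nonconstant monomials, whose value and derivative vanish at every node. By Descartes' rule, the nodes are its only positive roots, and each has multiplicity exactly two. Since $g_1(0)=1$, it is positive on the rest of $[0,1]$.

It follows that $(g_0(x)-c_{r(x)})/g_1(x)$ is bounded off the nodes. Take $g^\pm=g_0\pm Lg_1$ for a sufficiently large integer $L$. A suitable $L$ can be found by search, using Tarski's theorem. ∎

An *expression* is either a leaf $[g]$ with $g\in\mathcal G$, or $\operatorname{avg}(\alpha,\alpha')$ or $\min(\alpha,\alpha')$ for expressions $\alpha,\alpha'$. Given $E$, the value of a leaf at gambles $X,Y$ is

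$$[g](X,Y)=E(Y+g(X)),$$

and the other values are obtained by averaging and taking minima. A *test* is a quadruple of expressions. It *holds at* $X$ if

$$\alpha_1(X,0)\ge\alpha_2(X,0)\quad\text{or}\quad\alpha_3(X,0)>\alpha_4(X,0). \tag{4}$$

A test is *weak* if $\alpha_3=\alpha_4$, so that only the first alternative matters.

**Lemma A.2.** *From a formula $f$, one can compute a finite set $T(f)$ of tests with the following properties.*

*(a) If $E$ satisfies $f$, then every test in $T(f)$ holds at every $X:W\to[0,1]$.*

*(b) For each interpretation over $W$, there is a rational $X:W\to[0,1]$, independent of $E$, such that $f$ is true under that interpretation whenever all tests in $T(f)$ hold at $X$.*

*If $f$ is positive, the tests are weak. If $f$ is an inequality, they also contain no minima.*

*Proof.* Number the truth assignments to the propositions in $f$ from $1$ to $N$. An interpretation gives a map $a:W\to[N]$, and each propositional gamble becomes $c\circ a$ for some $c\in\mathbb Q^N$.

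Put $f$ in conjunctive normal form. After moving terms and absorbing coefficients and constants into gambles, each disjunct has the form $A\ge B$ or $A>B$, where $A$ and $B$ are sums of values $E(c\circ a)$. Using Lemma A.1, replace each such value by $E(g^+(X))$ in $A$, and by $E(g^-(X))$ in $B$.

By monotonicity, each new disjunct at $X$ follows from the old one at $a=r\circ X$. At $X=a/N$, the new and old disjuncts coincide. This gives (a) and (b), once each disjunction is written as a test.

The functions $X\mapsto\alpha(X,0)$ are closed under sums, since doubling all leaves doubles the value, and we can then average. Moreover,

$$(A_1\ge B_1\ \text{ or }\ A_2\ge B_2)\iff A_1+A_2\ge\min(B_1+A_2,\ A_1+B_2),$$

and the same holds with $>$ throughout. So the weak disjuncts can be merged into one, and so can the strict ones. If there is no weak disjunct, use $0\ge1$. If there is no strict one, use $0>0$. Positive formulas produce no strict disjuncts, and inequalities need no merging. ∎

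We now give an address to everything needed to evaluate a test. The *parts* of an expression are the expression itself, the parts of its arguments if it is an average or minimum, and the parts of $[g^\flat]$ if it is a nonconstant leaf $[g]$. A test has finitely many parts.

Call a function $\phi$ on $[0,1]$ *admissible* if it is twice continuously differentiable and $|\phi|,|\phi'|,|\phi''|\le1$. Fix a twice continuously differentiable, rational piecewise polynomial $\chi$ that is $1$ on $[0,1]$ and $0$ outside $(-1,2)$. For $n\ge0$ and a function $g$, put

$$u_n=4^{-n-1},\qquad \phi_{n,g}(y)=\chi(y/u_n-2)\,g(y/u_n-2).$$

Then $\phi_{n,g}(u_n(2+x))=g(x)$ for $x\in[0,1]$, and $\phi_{n,g}$ vanishes outside $(u_n,4u_n)$. These intervals are pairwise disjoint.

Effectively enumerate all tests. Assign to each test a new block of consecutive positive integers, called *slots*, one for each of its parts. Within the block, replace every leaf polynomial $g$ by $\varepsilon(g-\kappa)$, for common rationals $\kappa$ and $\varepsilon>0$. This commutes with $g\mapsto g^\flat$. It changes each $\alpha(X,0)$ to $\varepsilon(\alpha(X,0)-\kappa)$, and so does not affect (4).

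By taking $\kappa$ large and then $\varepsilon$ small, we can effectively ensure that every resulting polynomial $g$ in the block has the following properties:

- $g\le0$ on $[0,1]$;
- the absolute values of its coefficients sum to at most $1$;
- $\phi_{n,g}$ is admissible for every slot $n$ of the block.

Let $\beta_n$ be the rescaled expression in slot $n\ge1$.

Slot $0$ is reserved for $\psi(x)=\varepsilon_0x^5\sin(\pi/x)$, with $\psi(0)=0$. This function is twice continuously differentiable. Fix a rational $\varepsilon_0>0$ so small that $\phi_{0,\psi}$ is admissible.

Let $F=\{0,1,2\}$, and let $p$ and $q$ be the indicators of the values $1$ and $2$. We use the following abbreviations, where $t$ is a polynomial in scalars:

$$
\begin{aligned}
\lambda(y)&=y^2+(12p-3)y+12q-3,\\
V(u,X,Y)&=e\big(Y+\lambda(u(2+X))\big),\\
\rho(v)&=-V(u_0,v,0),\\
\|t\|&=-6\big(e(tp)+e(-tp)\big).
\end{aligned}
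$$

Note that $\|0\|=0$ under every expectation function.

**Lemma A.3.** *Every expectation function $E$ on $W$ has an extension $E^*$ on $W\times F$, superadditive if $E$ is, under which:*

*(a) $V(u_n,X,Y)=\beta_n(X,Y)$ for all $n\ge1$, $X:W\to[0,1]$, and $Y:W\to\mathbb R$;*

*(b) $\rho(v)=|\psi(v)|$ for all $v\in[0,1]$;*

*(c) $\|t\|\ge|t|$ for all real $t$.*

*Proof.* Let $\phi$ be admissible. For $s\in[0,1]$, put

$$a_s=\phi'(s)-2s\in[-3,1],\qquad b_s=s^2+\phi(s)-s\phi'(s)\in[-2,3].$$

There is a probability measure $\mu_s$ on $F$ with $\mu_s(1)=(a_s+3)/12$ and $\mu_s(2)=(b_s+3)/12$. For $y\in[0,1]$,

$$E_{\mu_s}(\lambda(y))=(y-s)^2+\phi(s)+\phi'(s)(y-s)\ \ge\ \phi(y).$$

The inequality follows from Taylor's theorem, and it is an equality at $s=y$. So the lower expectation $L_\phi=\inf_sE_{\mu_s}$ satisfies $L_\phi(\lambda(y))=\phi(y)$.

For a gamble $Z$ on $W\times F$, define

$$E_\phi(Z)=E\big(w\mapsto L_\phi(Z(w,\cdot))\big).$$

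This is the composition used in Walley's [1991] marginal extension. It is an expectation function extending $E$. It is superadditive if $E$ is, because $L_\phi$ is superadditive and $E$ is monotone. For $U:W\to[0,1]$,

$$E_\phi(Y+\lambda(U))=E(Y+\phi(U)). \tag{5}$$

For $n\ge1$, obtain an extension $H_n$ from $\beta_n$ by replacing each leaf $[g]$ with $E_{\phi_{n,g}}$ and performing the indicated averages and minima. Let $E^*$ be the infimum of all the $H_n$ and of the three extensions $E_\phi$ with $\phi\in\{0,\phi_{0,\psi},-\phi_{0,\psi}\}$. Then $E^*$ extends $E$ and is superadditive if $E$ is.

For (a), put $U=u_n(2+X)$. By (5), $H_n$ gives $Y+\lambda(U)$ the value $\beta_n(X,Y)$. This is at most $E(Y)$, since the leaf polynomials are nonpositive. Every other member of the family gives the value $E(Y)$, since its functions $\phi$ vanish on the range of $U$.

For (b), the values that the family gives to $\lambda(u_0(2+v))$ are $0$ and $\pm\psi(v)$.

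For (c), take $\phi=0$. Then $\mu_s(1)$ ranges over an interval of length $1/6$, so $L_0(tp)+L_0(-tp)=-|t|/6$. The claim follows because $E^*\le E_\phi$. ∎

Consider the two conditions

$$\rho(1)\le0,\qquad \rho\Big(\frac v{1+v}\Big)\le\rho(v). \tag{N}$$

Multiplying the second by $(1+v)^2$ and moving this factor inside $e$ clears the denominators, so both are linear schemas. They hold under $E^*$, since the substitution $v\mapsto v/(1+v)$ adds $1$ to $1/v$ and does not increase $v$. Under any expectation function on $W\times F$, finitely many rational instances of (N) imply $\rho(1/n)\le0$ for any given positive integer $n$.

A *clause* is a disjunction of conditions $\Phi_l\ge0$ or $\Phi_l>0$, at least one of them weak, where each $\Phi_l$ is a linear combination of expectations of terms.

**Lemma A.4.** *Let $C(z)$ be a clause with scalar variables $z=(z_1,\dots,z_k)$, and let $R\subseteq(\mathbb Q\cap[0,1])^k$ be r.e. One can compute a clause $C_R(z,v)$, with additional scalar variables $v$ and the same numbers of weak and strict disjuncts, such that the following hold for all values of the gamble variables.*

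*(a) For each $z\in R$, there is a rational $v$ such that $C_R(z,v)$ and finitely many rational instances of (N) imply $C(z)$ under every expectation function on $W\times F$.*

*(b) For each $(z,v)$, either $C_R(z,v)$ holds under every $E^*$, or there is $z^*\in R$, depending only on $(z,v)$, such that $C(z^*)$ implies $C_R(z,v)$ under every $E^*$.*

*Proof.* By (1), we can compute a constant $K$, independent of the space, the expectation function, and the gambles, such that

$$|\Phi_l(z)|\le K,\qquad |\Phi_l(z)-\Phi_l(z')|\le K\sum_i|z_i-z_i'|.$$

By the Davis–Putnam–Robinson–Matiyasevich theorem, we can compute an integer polynomial $Q_0(x_0,\dots,x_m)$, with $m\ge k$, such that

$$R=\Big\{\Big(\frac{n_1-1}{n_0},\dots,\frac{n_k-1}{n_0}\Big):\ n\in\mathbb Z_{\ge1}^{m+1},\ Q_0(n)=0\Big\}.$$

For $1\le i\le k$, let $Q_i(z,x)=z_ix_0-x_i+1$. Let $d\ge5$ bound the degrees of $Q_0,\dots,Q_k$ in $x$. Put

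$$\omega=v_0\cdots v_m,\qquad \widetilde Q_i=\omega^d\,Q_i(z,1/v_0,\dots,1/v_m),\qquad
\Pi=\sum_{j=0}^m\rho(v_j)+\sum_{i=0}^k\|\widetilde Q_i\|.$$

Each $\widetilde Q_i$ is a polynomial. Obtain $C_R$ by replacing each $\Phi_l$ with

$$\omega^{2d}\Phi_l+KK'\Pi, \tag{6}$$

where $K'>0$ is chosen below.

For (a), take a zero $n$ of $Q_0$ that represents $z$, and set $v_j=1/n_j$. All the $\widetilde Q_i$ vanish, and (N) gives $\rho(v_j)\le0$. Thus $\Pi\le0$ and $\omega>0$, so each new disjunct implies the old one.

For (b), work under $E^*$, where every summand of $\Pi$ is nonnegative. If $\omega=0$, a weak disjunct holds. Otherwise, let $x_j=1/v_j$, and let $n_j\ge1$ be an integer nearest to $x_j$. Since $|\sin\pi x_j|\ge2|x_j-n_j|$ and $v_j\ge\omega$, Lemma A.3 gives

$$|x_j-n_j|\le\frac{\rho(v_j)}{2\varepsilon_0\omega^5},\qquad |Q_i(z,x)|\le\omega^{-d}\|\widetilde Q_i\|.$$

On the segment from $x$ to $n$, all coordinates lie in $[1,2/\omega]$. The partial derivatives of the $Q_i$ in $x$ are therefore bounded there by a computable constant times $\omega^{-d}$. Since $d\ge5$ and $\omega\le1$, the mean value theorem gives a computable constant $K'$, depending only on the $Q_i$, $d$, and $\varepsilon_0$, such that

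$$\omega^{2d}\sum_{i=0}^k|Q_i(z,n)|\le K'\Pi. \tag{7}$$

If $Q_0(n)\ne0$, then $|Q_0(n)|\ge1$. By (7), every quantity (6) is nonnegative, and a weak disjunct holds.

If $Q_0(n)=0$, let $z^*\in R$ be the point represented by $n$. Since $n_0\ge1$, we have $|z_i-z_i^*|\le|Q_i(z,n)|$. By (7), the quantity (6) is at least $\omega^{2d}\Phi_l(z^*)$. So $C(z^*)$ implies $C_R(z,v)$. ∎

**Proof of Theorem 4.1.** Consider the following five rules, each with a set of permitted scalar values. Here $X$ ranges over $[0,1]$-valued gambles, while $Y$ and $c$ range over $[-1,1]$.

- **R1.** $V(u,X,Y)=e(Y)+c$, where $u=u_n$ and $\beta_n$ is the constant leaf $[c]$.
- **R2.** $V(u,X,Y)=V(u',X^2,Y+cX)$, where $(u,u')=(u_n,u_{n'})$, $\beta_n=[g]$ is a nonconstant leaf, $\beta_{n'}=[g^\flat]$, and $c$ is as in (3).
- **R3.** $2V(u,X,Y)=V(u',X,Y)+V(u'',X,Y)$, where $(u,u',u'')=(u_n,u_{n'},u_{n''})$ and $\beta_n=\operatorname{avg}(\beta_{n'},\beta_{n''})$.
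- **R4.** $V(u,X,Y)=\min\big(V(u',X,Y),V(u'',X,Y)\big)$, with the same convention and $\beta_n=\min(\beta_{n'},\beta_{n''})$.
- **R5.** $V(z_1,X,0)\ge V(z_2,X,0)$ or $V(z_3,X,0)>V(z_4,X,0)$, where $z_1,\dots,z_4$ are the addresses $u_n$ of the four expressions of a test in $T(f)$, for some $f\in\Gamma$.

Each set of permitted values is r.e. Each rule is a conjunction of clauses. For R4, note that $a=\min(b,b')$ means $a\le b$, $a\le b'$, and ($a\ge b$ or $a\ge b'$). Apply Lemma A.4 to each clause, and let $\sigma$ be the conjunction of the results with (N).

If $\Gamma$ is positive, omit the strict disjunct of R5. Then $\sigma$ is positive. If $\Gamma$ consists of inequalities, omit R4 as well. Then $\sigma$ is a finite conjunction of linear schemas, and hence one linear schema. Only the polynomial $Q_0$ and the constants used for R5 depend on $\Gamma$, so the stated bounds on size follow from the bounds on $Q_0$.

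For (a), suppose that an extension of $E$ satisfies $\sigma$. By Lemma A.4(a), the rules hold at all permitted values. Consider a test in $T(f)$ with $f\in\Gamma$, and a leaf $\beta_n=[g]$ in its block. Applying R2 repeatedly and then R1 gives

$$V(u_n,X,0)=E(g(X)).$$

All these applications are legitimate. The gambles substituted for $X$ are its powers $X^{2^j}$. Those substituted for $Y$ are partial sums of the terms of $g(X)$, which lie in $[-1,1]$.

By induction, R3 and R4 now give $V(u_n,X,0)=\beta_n(X,0)$ throughout the block. (R4 is not needed if the test has no minima.) By R5, the test holds at $X$. Lemma A.2(b) shows that $E$ satisfies $f$.

For (b), use $E^*$. It satisfies (N). By Lemma A.3(a), it satisfies R1–R4 at all permitted values. If $E$ satisfies $\Gamma$, then Lemma A.2(a) gives R5 at all permitted values too. By Lemma A.4(b), $E^*$ satisfies $\sigma$. ∎

The proof establishes two further facts, which we need in Appendix A.2.

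- **(F1)** For each $f\in\Gamma$ and each interpretation over $W$, finitely many rational instances of $\sigma$ imply that $f$ is true under that interpretation. The instances do not depend on the expectation function.
- **(F2)** For each instance of $\sigma$, there is a finite $\Gamma_0\subseteq\Gamma$, depending only on the scalars, such that the instance holds under $E^*$ whenever $E$ satisfies $\Gamma_0$.

**Proof of Theorem 4.2.** Give the functions on a fixed space the topology of pointwise convergence. They form a closed convex subset of $\prod_X[\min X,\max X]$, and hence a compact set. By (1), every open set is a union of boxes whose closed versions, with $\le$ in place of $<$, it also contains.

We first observe that it is decidable whether some function meets a given Boolean combination of rational linear constraints on the expectations of rational gambles $X_1,\dots,X_k$.

- Values $c_1,\dots,c_k$ come from a lower expectation iff there are probability measures $\mu_1,\dots,\mu_k$ with $c_i=E_{\mu_i}(X_i)\le E_{\mu_j}(X_i)$ for all $i,j$.
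- They come from an expectation function iff $aX_i+b\le a'X_j$ implies $ac_i+b\le a'c_j$, for all $i,j$, all $a,a'\ge0$, and all real $b$. For sufficiency, take $E(Z)=\sup\{ac_i+b:\ i\le k,\ a\ge0,\ aX_i+b\le Z\}$.

Both conditions are first-order over the reals, so Tarski's theorem applies.

Suppose that a positive schema $\sigma$, with any finite $F$, defines $\mathcal R$. If $E'$ extends $E$ and satisfies $\sigma$, then its image under $h\times\mathrm{id}_F$ extends the image of $E$ under $h$. This image satisfies $\sigma$, because terms are evaluated pointwise. So $\mathcal R$ is closed under images.

By positivity and (1), a function on $[n]\times F$ satisfies $\sigma$ iff it satisfies the rational instances, and each instance is a closed condition. These functions form a compact set, and so does its projection $\mathcal R_n$. By compactness, a closed box misses $\mathcal R_n$ iff it is inconsistent with finitely many rational instances. Thus we can enumerate the boxes whose closed versions miss $\mathcal R_n$, and they cover its complement. So $\mathcal R$ is effectively closed. If $\sigma$ is linear, its models form a convex set, and $\mathcal R_n$ is convex.

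Conversely, suppose that $\mathcal R$ is effectively closed and closed under images. For each $n$, choose $n$ satisfiable, mutually exclusive, and exhaustive propositional formulas. They let us write a condition on rational gambles on $[n]$ as a formula. Their interpretations over $W$ give exactly the maps $W\to[n]$. So $E$ satisfies the formula iff every image of $E$ on $[n]$ meets the condition.

Lying outside a box is a positive condition. Translating these conditions gives an r.e. set $\Gamma$ of positive formulas. A function satisfies $\Gamma$ iff all its images on the spaces $[n]$ are in $\mathcal R$, which holds iff it is in $\mathcal R$ itself. Theorem 4.1 completes the proof of (a).

If $\mathcal R$ is also convex, translate instead the rational inequalities $\sum_i a_iE(X_i)\ge b$ that hold strictly throughout $\mathcal R_n$. These form an r.e. set: by compactness, an inequality qualifies iff finitely many listed boxes cover the set where $\sum_i a_iE(X_i)\le b$.

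The separation theorem strictly separates any function outside the compact convex set $\mathcal R_n$ from that set, by a finite linear combination of evaluations. By (1), the coefficients and gambles can be made rational. (If $\mathcal R_n$ is empty, use $E(0)\ge1$.) So these inequalities cut out exactly $\mathcal R_n$, and Theorem 4.1 gives a linear schema. ∎

### A.2 Proofs for Section 5

**Proof of Theorem 5.1.** Let $W$ be the set of truth assignments to a finite set of original propositions. A lower probability structure induces a lower expectation on $W$. If it also interprets $r_1,r_2$, it induces an extension on $W\times F$. Every subset of $W$ is defined by a propositional formula, and every rational gamble on $W$ by a propositional gamble.

First, let $f$ be a substitution instance of a member of $\Gamma$, and form $W$ from the propositions in $f$. The substitution determines an interpretation over $W$. By (F1), finitely many rational instances of $\sigma$ imply $f$ in every lower probability structure. By the completeness of $\mathbf{AX}^{lp}$, this implication is provable. Hence $\mathbf{AX}^{lp}+\sigma$ proves $f$, and so proves every theorem of $\mathbf{AX}^{lp}+\Gamma$.

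Conversely, suppose that $\mathbf{AX}^{lp}+\sigma$ proves a formula $f$ in the original vocabulary. The proof uses finitely many instances of $\sigma$. Form $W$ from the original propositions occurring in the proof. By (F2), there is a finite $\Gamma_0\subseteq\Gamma$ such that all these instances hold under $E^*$ whenever $E$ satisfies $\Gamma_0$.

Choose one formula defining each subset of $W$. Let $g$ be the conjunction of the finitely many substitution instances of $\Gamma_0$ that use these formulas. If a lower probability structure makes $g$ true, then its induced lower expectation $E$ on $W$ satisfies $\Gamma_0$.

The lower expectation $E^*$ then gives a lower probability structure on $W\times F$ in which all axioms used in the proof are true. So $f$ is true there. Since $E^*$ extends $E$ and $f$ does not mention $r_1$ or $r_2$, $f$ is true in the original structure as well.

Thus $g\Rightarrow f$ is true in all lower probability structures. By completeness it is provable in $\mathbf{AX}^{lp}$, and therefore $\mathbf{AX}^{lp}+\Gamma$ proves $f$. ∎
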